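# Singular Hessians are unavoidable in matrix-free convex merit functions for linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a linear program can be turned into the unconstrained minimization of a smooth convex merit function whose Hessian at the solution is nonsingular. The answer depends on how much of the $m\times n$ constraint matrix $A$ one function evaluation may read. Suppose that an evaluation uses at most $m-2$ adaptively chosen pairs of products with $A$ and $A^T$, and any amount of other computation. We prove that if the Hessian at the solution exists for almost every solvable program, then for almost every solvable program it has at least $n-m-1$ zero eigenvalues. The local error bound then fails, and Newton's method has no local convergence order above one. The threshold is sharp to within one pair of products: with $m$ products and one basis factorization, we construct a convex $C^2$ merit function that is a strictly convex quadratic near every nondegenerate solution. We also show that the recent merit function of Otemissov and Abdikarimova has the best growth exponent that its smoothness allows.

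## 1 Introduction

We study the primal-dual pair

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^T\lambda:\ A^T\lambda+s=c,\ s\ge0\},$$

with $A\in\mathbb R^{m\times n}$, $m\ge2$ and $n\ge m+2$. A merit function for this pair is a nonnegative function of $z=(x,\lambda,s)$ whose zeros are the optimal solutions.

**Historical overview.** Bertsekas [1] showed that, apart from trivial cases, an exact penalty function of the classical form cannot be differentiable. Merit functions in the primal and dual variables escape this restriction. An example is the implicit Lagrangian of Mangasarian and Solodov [9], which is differentiable and provides a local error bound [8], but is generally nonconvex. Otemissov and Abdikarimova [11] recently proposed a merit function that is both convex and twice continuously differentiable. Its Hessian is singular at every solution, which they list as the first weakness of their approach. They suggest that the function, or a modification of it, may satisfy the local error bound under which regularized Newton methods converge quadratically [3, 7].

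### 1.1 Merit functions for linear programs

Write $\gamma=c^Tx-b^T\lambda$, $\rho=b-Ax$ and $\sigma=c-A^T\lambda-s$. The function of [11] is

$$f_q(z)=\tfrac12\big(\gamma^2+\|\rho\|^2+\|\sigma\|^2\big)+\frac1{q(q-1)}\sum_{j=1}^n\big((-x_j)_+^q+(-s_j)_+^q\big).$$

Three properties are desirable: convexity, twice differentiability at the solution, and quadratic growth away from it. At a nondegenerate solution, any two of them can be had using only the products $Ax$ and $A^T\lambda$.

**Convex and smooth.** For $q>2$, the function $f_q$ is convex and $C^2$. Its Hessian at a solution has rank at most $m+n+1$ [11, Section 2.2].

**Convex with quadratic growth.** The function $f_2$ grows quadratically by Hoffman's bound [5], but it has no Hessian at the solution.

**Smooth with quadratic growth.** The function $f_3+\sum_j(x_js_j)^2$ has a positive definite Hessian at the solution, but it is not convex in general.

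### 1.2 Our contributions

Is the singular Hessian a defect of the formula for $f_q$, or is it forced by convexity? Some limit on the cost of evaluation is needed, since otherwise one could solve the program and return the squared distance to its solution. We limit only the number of matrix-vector products. We call a merit function *matrix-free* if one evaluation takes at most $m-2$ pairs of products with $A$ and $A^T$.

**Results.**

1. No matrix-free merit function has all three properties on almost every solvable program. If it is convex and almost always has a Hessian at the solution, that Hessian almost always has nullity at least $n-m-1$ (Theorem 3.3).
2. The suggested local error bound therefore fails for every convex $C^2$ matrix-free modification of $f_q$ (Corollary 3.7).
3. More smoothness forces more flatness, and $f_q$ attains the best possible trade-off (Theorem 3.6).
4. For smooth convex functions built from the residuals alone, the rank bound $m+n+1$ of [11] holds at every strictly complementary solution (Theorem 2.1).
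5. With $m$ products and $O(m^2n)$ arithmetic operations, all three properties can be had on every nondegenerate program (Theorem 4.2).

**Relation to earlier work.** The closest negative results that we know are those of Miri and Effati [10] and Huang, Chen and Martínez-Legaz [6]: a complementarity function cannot be both convex and differentiable. They concern the building block of a merit function. They say nothing about functions such as $f_q$, which avoid that block by using the duality gap. Our results assume no particular formula.

Lower bounds on matrix-vector products are known for deciding rank [12] and for solving linear systems [2, 4]. We need a variant of the rank bound (Lemma 3.1). Our conclusion is of a different kind from these bounds, since it holds on almost every instance, including well-conditioned ones.

**Limitations.** The case of exactly $m-1$ pairs of products remains open. The negative results assume that the merit function is convex and has minimum value zero on all solvable instances, including degenerate ones. The construction in Section 4 is local, and we claim no global speed-up from it.

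### 1.3 Outline

Section 2 treats functions of the residuals, where the mechanism is easiest to see. Section 3 proves the main theorem and its consequences. Section 4 considers functions that read the whole matrix. Sections 5 and 6 give a summary and open questions.

### 1.4 Notation and definitions

An instance is a triple $D=(A,b,c)$. Its optimal set $Z^*(D)$ consists of the points with $\rho=0$, $\sigma=0$, $x,s\ge0$ and $x^Ts=0$. We call $D$ *solvable* if this set is nonempty. For an index set $B$ with complement $N$, we write $x=(x_B,x_N)$.

The instance is *nondegenerate* with basis $B$ if $A_B$ is square and invertible and some optimal $z^*$ has $x_B^*>0$ and $s_N^*>0$. Then $z^*$ and $B$ are unique. "Almost every" refers to Lebesgue measure on the data. Almost every solvable instance is nondegenerate, because outside the zero set of a nonzero polynomial all basis matrices are invertible and all basic variables and reduced costs are nonzero.

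Norms are Euclidean unless marked otherwise. A function is *twice differentiable* at a point if it has a second-order Taylor expansion there.

**Definition 1.1.** A *convex merit family* assigns to each instance $D$ a function $F_D:\mathbb R^{2n+m}\to[0,\infty)$. For every solvable $D$, this function is convex and its zero set is $Z^*(D)$.

**Definition 1.2.** A *round* with a matrix $A$ chooses vectors $u,v$ and receives $Au$ and $A^Tv$. A family has *cost* $k$ if $F_D(z)$ is computed from $(b,c,z)$ in at most $k$ rounds with $A$. The query vectors and the output may be arbitrary Borel functions of the input and of the earlier answers.

Thus $f_q$ has cost $1$, and $m$ rounds suffice to read all of $A$.

We use one standard fact. If a finite convex function $F$ vanishes on a ray $\{z_0+te:t\ge0\}$, then

$$F(z+te)\le F(z)\qquad\text{for all } z\text{ and all } t\ge0. \tag{1.1}$$

To see this, let $\delta\downarrow0$ in $F\big((1-\delta)z+\delta(z_0+te/\delta)\big)\le(1-\delta)F(z)$.

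## 2 Merit functions built from residuals

When $\rho=0$ and $\sigma=0$, we have $\gamma=x^Ts$. On this affine space, $f_q$ is therefore a function of $(x,s)$ that does not involve the data. This feature alone forces a singular Hessian. Let

$$L(D)=\{(\Delta x,\Delta\lambda,\Delta s):\ A\Delta x=0,\ A^T\Delta\lambda+\Delta s=0,\ c^T\Delta x=b^T\Delta\lambda\}.$$

**Theorem 2.1.** *Let $(F_D)$ be a convex merit family. Suppose that there is $\psi\in C^2(\mathbb R^{2n})$, the same for all $D$, such that $F_D(z)=\psi(x,s)$ whenever $\rho=0$ and $\sigma=0$. If $z^*\in Z^*(D)$ satisfies $x^*+s^*>0$ and $F_D$ is twice differentiable at $z^*$, then $\nabla^2F_D(z^*)$ vanishes on $L(D)$. In particular, its rank is at most $m+n+1$.*

*Proof.* If $x,s\ge0$ and $x^Ts=0$, then $(x,0,s)$ is optimal for $(A,Ax,s)$. Hence $\psi$ vanishes at all such pairs.

Let $B=\{j:x_j^*>0\}$, take a small $d\in L(D)$, and put $(x,\lambda,s)=z^*+d$. Then $x^Ts=0$, $x_B>0$ and $s_N>0$. Split $(x,s)=w'+w''$, where

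$$w'=\big((x_B,0),(0,s_N)\big),\qquad w''=\big((0,x_N),(s_B,0)\big).$$

Write $w'-w''=(\xi,\zeta)$, so that $\xi^T\zeta=-x^Ts=0$. Consider the instance $D'=(e_1\zeta^T,\ e_1\zeta^Tx,\ s)$. The line

$$t\mapsto(x+t\xi,\,-te_1,\,s+t\zeta)$$

satisfies the equality constraints of $D'$. Its $(x,s)$-part equals $2w'$ at $t=1$ and $2w''$ at $t=-1$. The point at $t=1$ is optimal, so $D'$ is solvable and $F_{D'}$ is convex. It follows that

$$F_D(z^*+d)=\psi(x,s)\le\tfrac12\psi(2w'').$$

On the subspace $\{x_B=0,\ s_N=0\}$, the function $\psi$ vanishes on the nonnegative orthant. Its restriction to this subspace thus has zero gradient and zero Hessian at the origin. Since $\|w''\|\le\|d\|$, we get $F_D(z^*+d)=o(\|d\|^2)$. The Hessian is positive semidefinite, so it vanishes on $L(D)$. ∎

The proof compares $D$ with a degenerate instance that the function cannot tell apart from it. We now carry out such a comparison for arbitrary matrix-free functions, assuming smoothness only at the solution.

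## 3 Matrix-free merit functions

### 3.1 Few products do not reveal the rank

Let $\mathcal M_r$ be the manifold of $m'\times n'$ matrices of rank $r$. Let $\pi_r$ be the law of $G_1G_2$, where $G_1\in\mathbb R^{m'\times r}$ and $G_2\in\mathbb R^{r\times n'}$ have independent standard Gaussian entries. For $r=0$, it is the point mass at zero.

The law $\pi_r$ is invariant under left and right multiplication by orthogonal matrices. The product map on pairs of full rank is a surjective submersion onto $\mathcal M_r$. Hence the null sets of $\pi_r$ are exactly the sets that are Lebesgue null in every chart of $\mathcal M_r$. Recall also that convergence in probability is unchanged when a probability measure is replaced by one with the same null sets.

The next lemma is a two-sided, measure-theoretic form of the rank bound in [12]. Removing an answered query by a Schur complement is an idea from [2].

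**Lemma 3.1.** *Let $0\le k\le r<\min\{m',n'\}$. Let $\omega$ be a random vector independent of the random matrix $C$. For $i=1,2,\dots$, let the real number $X_i(C,\omega)$ be computed from $\omega$ in at most $k$ rounds with $C$. Then $X_i\to0$ in probability under $C\sim\pi_r$ if and only if $X_i\to0$ in probability under $C\sim\pi_{r+1}$.*

*Proof.* We use induction on $k$. For $k=0$, the numbers $X_i$ do not depend on $C$.

Let $k\ge1$. The first query vectors $u_i,v_i$ of the $i$-th procedure depend only on $\omega$. Choose orthogonal matrices $U_i,V_i$, Borel in $\omega$, with $u_i=\|u_i\|U_ie_1$ and $v_i=\|v_i\|V_ie_1$. Set

$$Y_i(C,\omega)=X_i(V_iCU_i^T,\omega).$$

Under each of $\pi_r$ and $\pi_{r+1}$, the variables $Y_i$ and $X_i$ have the same law. Moreover, $Y_i$ is computed in $k$ rounds, and the first of them needs only the first row and first column of $C$.

Since $r\ge1$, the entry $\alpha=C_{11}$ is almost surely nonzero under both laws. Write

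$$C=\begin{pmatrix}\alpha&g^T\\ h&S+hg^T/\alpha\end{pmatrix}.$$

For $r'\in\{r,r+1\}$, the map $C\mapsto(S,\alpha,g,h)$ is a diffeomorphism from $\mathcal M_{r'}\cap\{\alpha\ne0\}$ onto the product of $\{(\alpha,g,h):\alpha\ne0\}$ and the manifold of $(m'-1)\times(n'-1)$ matrices of rank $r'-1$. Without changing the null sets, we may therefore take $S\sim\pi_{r'-1}$ and take $(\alpha,g,h)$ to be an independent standard Gaussian vector.

Each $Y_i$ is now computed from $(\omega,\alpha,g,h)$ in at most $k-1$ rounds with $S$. The induction hypothesis applies. ∎

### 3.2 Two random linear programs

Fix a convex merit family of cost $k\le m-2$, a set $B$ of $m$ indices, and a vector $\bar s$ with $\bar s_B=0$ and $\bar s_N>0$. Let the columns of $W\in\mathbb R^{n\times(n-1)}$ form an orthonormal basis of $\bar s^\perp$. We write

$$A=CW^T+a\bar s^T,\qquad C\in\mathbb R^{m\times(n-1)},\quad a\in\mathbb R^m.$$

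Let $a$ and $\lambda$ be standard Gaussian vectors in $\mathbb R^m$, and let $y\in\mathbb R^B$ have independent standard exponential entries. These three vectors and $C$ are independent. We use two laws for $C$.

**The generic law.** Under $\mathbb P$ we take $C\sim\pi_m$. The law of $A$ then has the same null sets as Lebesgue measure. For $\theta\in[0,1]$, the instance and point

$$D_\theta=(A,\ A_By,\ A^T\lambda+\theta\bar s),\qquad z_\theta=\big((y,0),\ \lambda,\ \theta\bar s\big)$$

satisfy $z_\theta\in Z^*(D_\theta)$. For $\theta>0$, the instance is almost surely nondegenerate. For $u\in\mathbb R^N$ define

$$d(u)=\big((-A_B^{-1}A_Nu,\ u),\ 0,\ 0\big),\qquad G(u,\theta)=F_{D_\theta}\big(z_\theta+d(u)\big).$$

**The degenerate law.** Under $\mathbb Q$ we take $C\sim\pi_{m-1}$. Almost surely $a\notin\operatorname{range}C$. There is then a unique $\eta$ with $C^T\eta=0$ and $a^T\eta=1$, and it satisfies

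$$A^T\eta=\bar s. \tag{3.1}$$

The matrix $A_B$ equals $C$ times a fixed matrix with $m$ orthonormal columns. It therefore has rank $m-1$ and the same range as $C$, almost surely. If $\bar s_N^Tu=0$, then $A_Nu=CW^T(0,u)$. Hence, almost surely,

$$A_Nu\in\operatorname{range}A_B\qquad\text{whenever }\bar s_N^Tu=0. \tag{3.2}$$

By (3.1), under $\mathbb Q$ the slack vector can be scaled along a line in the dual affine space of a single instance. Convexity along that line gives two inequalities. The next lemma transfers them to $\mathbb P$, where no such line exists.

**Lemma 3.2.** *Let $u_i\in\mathbb R^N$, $\theta_i\in[0,1]$ and $t_i>0$ be deterministic sequences with $u_i\to0$. The following hold, with all limits in $\mathbb P$-probability.*

*(a) If $u_i\ge0$ and $t_i\theta_iG(u_i,1)\to0$, then $t_iG(u_i,\theta_i)\to0$.*

*(b) If $\bar s_N^Tu_i=0$ and $t_iG(u_i,\theta_i)\to0$, then $t_iG(u_i,1)\to0$.*

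*Proof.* Put $x^i=(y,u_i)$. Define

$$\Psi_i(\theta)=F_{(A,\,Ax^i,\,A^T\lambda+\theta\bar s)}\big(x^i,\ \lambda,\ \theta\bar s\big).$$

Under $\mathbb Q$, define also

$$E_i=(A,\ Ax^i,\ A^T\lambda+\bar s),\qquad \varphi_i(\theta)=F_{E_i}\big(x^i,\ \lambda+(1-\theta)\eta,\ \theta\bar s\big).$$

We first show that, for any deterministic $\tau_i\ge0$ and $\vartheta_i\in[0,1]$, the following four statements are equivalent:

1. $\tau_iG(u_i,\vartheta_i)\to0$ in $\mathbb P$-probability;
2. $\tau_i\Psi_i(\vartheta_i)\to0$ in $\mathbb P$-probability;
3. $\tau_i\Psi_i(\vartheta_i)\to0$ in $\mathbb Q$-probability;
4. $\tau_i\varphi_i(\vartheta_i)\to0$ in $\mathbb Q$-probability.

*Statements 1 and 2.* We obtain $G(u_i,\theta)$ from $\Psi_i(\theta)$ by replacing $y$ with $y-A_B^{-1}A_Nu_i$. Given $(A,\lambda)$, this translates the density of $y$ by a vector that tends to zero. Translation is continuous in $L^1$. By bounded convergence, the total variation distance between the laws of the two variables tends to zero.

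*Statements 2 and 3.* Let $\omega=(a,\lambda,y)$. One round with $C$ yields both $Ax^i$ and $A^T\lambda$, and hence the input of the procedure that evaluates the merit function. Each round of that procedure with $A$ is simulated by one round with $C$. In total we use at most $k+1\le m-1$ rounds, so Lemma 3.1 applies with $r=m-1$.

*Statements 3 and 4.* By (3.1), we obtain $\varphi_i(\theta)$ from $\Psi_i(\theta)$ by replacing $\lambda$ with $\lambda+(1-\theta)\eta$. Fix $\delta>0$. Let $p_i$ and $p_i'$ be the probabilities, conditional on $(C,a,y)$, that the variables in statements 3 and 4 exceed $\delta$. The Cauchy–Schwarz inequality applied to the Gaussian likelihood ratio gives

$$p_i'\le e^{\|\eta\|^2/2}\sqrt{p_i},\qquad p_i\le e^{\|\eta\|^2/2}\sqrt{p_i'}.$$

So $p_i\to0$ in probability if and only if $p_i'\to0$ in probability. Both are bounded by $1$, so the same equivalence holds for their expectations.

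It remains to prove (a) and (b) with $\varphi_i(\cdot)$ in place of $G(u_i,\cdot)$ and with $\mathbb Q$ in place of $\mathbb P$.

(a) Since $x^i\ge0$, the point $(x^i,\lambda+\eta,0)$ is optimal for $E_i$. Thus $E_i$ is solvable, $\varphi_i$ is convex, and $\varphi_i(0)=0$. Therefore $\varphi_i(\theta_i)\le\theta_i\varphi_i(1)$.

(b) Let $\hat x^i=(y+A_B^{+}A_Nu_i,\ 0)$, where $A_B^+$ is the pseudoinverse. By (3.2), $A\hat x^i=Ax^i$. Almost surely, $\hat x^i\ge0$ for all large $i$. For those $i$, every point

$$\big(\hat x^i,\ \lambda+(1-\theta)\eta,\ \theta\bar s\big),\qquad\theta\ge0,$$

is optimal for $E_i$. Thus $F_{E_i}$ is convex and vanishes on a ray with direction $(0,-\eta,\bar s)$. By (1.1), $\varphi_i(1)\le\varphi_i(\theta_i)$. ∎

### 3.3 The Hessian at the solution

Define the subspace

$$T(D)=\{(\Delta x,0,0):\ A\Delta x=0,\ c^T\Delta x=0\}.$$

For the instance $D_1$ above, $T(D_1)=\{d(u):\bar s_N^Tu=0\}$, which has dimension $n-m-1$.

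**Theorem 3.3.** *Let $(F_D)$ be a convex merit family of cost at most $m-2$. Suppose that $F_D$ is twice differentiable at the solution $z^*$ for almost every nondegenerate $D$. Then, for almost every nondegenerate $D$,*

$$T(D)\subseteq\ker\nabla^2F_D(z^*).$$

*In particular, the Hessian has at least $n-m-1$ zero eigenvalues.*

*Proof.* There are finitely many bases, so we may fix $B$. The map $(A,y,\lambda,\bar s_N)\mapsto D_1$ is a diffeomorphism from $\{\det A_B\ne0,\ y>0,\ \bar s_N>0\}$ onto the set of nondegenerate instances with basis $B$.

By Fubini's theorem, for almost every $\bar s_N$ the function $F_{D_1}$ is $\mathbb P$-almost surely twice differentiable at $z_1$. A countable union of null sets is null. Hence, for almost every $\bar s_N$, the same holds for $F_{D_{1/i}}$ at $z_{1/i}$ for all integers $i\ge1$. Fix such an $\bar s_N$.

Almost surely, the limits

$$K_i(u)=\lim_{\epsilon\to0}\epsilon^{-2}G(\epsilon u,1/i)=\tfrac12\,d(u)^T\nabla^2F_{D_{1/i}}(z_{1/i})\,d(u)$$

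exist and define positive semidefinite quadratic forms in $u$. For each fixed $u$ we can choose deterministic $\epsilon_i\in(0,1/i)$ so small that

$$\epsilon_i^{-2}G(\epsilon_iu,1/i)-K_i(u)\to0\quad\text{in probability}. \tag{3.3}$$

For any such choice, we also have

$$\epsilon_i^{-2}G(\epsilon_iu,1)\to K_1(u)\quad\text{almost surely}. \tag{3.4}$$

Below we apply Lemma 3.2 with $u_i=\epsilon_iu$, $\theta_i=1/i$ and $t_i=\epsilon_i^{-2}$.

First take $u=e_j$ with $j\in N$. By (3.4), $t_i\theta_iG(u_i,1)\to0$. Lemma 3.2(a) and (3.3) then give $K_i(e_j)\to0$ in probability. A positive semidefinite form is controlled by its trace, so for every fixed $u$,

$$0\le K_i(u)\le\|u\|^2\sum_{j\in N}K_i(e_j)\to0\quad\text{in probability}. \tag{3.5}$$

Now take $u$ with $\bar s_N^Tu=0$. By (3.3) and (3.5), $t_iG(u_i,\theta_i)\to0$ in probability. Lemma 3.2(b) and (3.4) give $K_1(u)=0$ almost surely.

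We apply this to the finitely many vectors $u=\bar s_{j'}e_j-\bar s_je_{j'}$ with $j,j'\in N$, which span $\bar s_N^\perp$. The set of parameters $(A,y,\lambda,\bar s_N)$ at which $\limsup_i i^2G(u/i,1)>0$ for one of these vectors is Borel. We have shown that almost all of its $\bar s_N$-sections are null, so it is null. Outside this set, the Hessian, where it exists, is positive semidefinite and its quadratic form vanishes on a spanning set of $T(D)$. It therefore vanishes on $T(D)$. ∎

**Remark 3.4.** The bound $n-m-1$ cannot be increased by more than $3$. Let $m\ge3$, and let $I$ be the set of indices $i\le m-3$ with $b_i>0$ and $A_{ij}<0$ for all $j\ne i$. For $i\in I$, every feasible $x$ has $x_i>0$, so every optimal solution has $s_i=0$. Hence $f_3+\sum_{i\in I}s_i^2$ is a convex $C^2$ merit family of cost $m-2$. On a nonempty open set of nondegenerate instances, $B=\{1,\dots,m\}$ and $|I|=m-3$. There the Hessian has nullity $n-1-|I|=n-m+2$.

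**Remark 3.5.** Auxiliary variables do not help if they do not enter the products. Let $\tilde F_D(z,w)\ge0$ be convex with a zero set that projects onto $Z^*(D)$. Suppose that it is evaluated in $m-2$ rounds whose queries do not depend on $w$. Then $F_D=\inf_w\tilde F_D$ is convex, vanishes on $Z^*(D)$ and has the same cost. The proof above uses only these properties. If $\tilde F_D$ is $C^2$ with a positive definite Hessian at its minimizer, then so is $F_D$ near $z^*$, by the implicit function theorem. By Theorem 3.3, this cannot happen for almost every nondegenerate instance.

### 3.4 Smoothness versus growth

We say that $F_D$ has *growth of order $p$* if $F_D(z)\ge\kappa\|z-z^*\|^p$ near $z^*$ for some $\kappa>0$.

**Theorem 3.6.** *Let $(F_D)$ be a convex merit family of cost at most $m-2$, and let $\ell\ge1$. Suppose that $F_D\in C^\ell$ for every solvable $D$. Then the following hold for almost every nondegenerate $D$.*

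*(i) $F_D(z^*+d)=o(\|d\|^\ell)$ as $d\to0$ in $T(D)$.*

*(ii) If, for every solvable instance, the derivatives of order $\ell$ are locally Hölder continuous with exponent $\alpha\in(0,1]$, then $F_D$ has no growth of order $p<\ell+\alpha$.*

*Proof.* Fix $B$ and $\bar s$, and work under $\mathbb P$. For all small $u\ge0$, the point $z_0+d(u)$ is primal feasible and has zero slack vector, so it is optimal for $D_0$. Thus $G(\cdot,0)$ vanishes on the nonnegative orthant near the origin. All its derivatives of order at most $\ell$ then vanish at the origin. Consequently, for every $u$, almost surely

$$G(\epsilon u,0)=o(\epsilon^\ell),$$

and $G(\epsilon u,0)=O(\epsilon^{\ell+\alpha})$ under the assumption of (ii).

Let $u\neq0$ satisfy $\bar s_N^Tu=0$. Apply Lemma 3.2(b) with $u_i=u/i$, $\theta_i=0$ and $t_i=i^p$. We obtain

$$i^pG(u/i,1)\to0\quad\text{in probability},$$

for $p=\ell$ in case (i), and for every $p<\ell+\alpha$ in case (ii). Passing to a subsequence shows that $\liminf_i i^pG(u/i,1)=0$ almost surely.

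In case (i), this forces the Taylor polynomial of degree $\ell$ of $\epsilon\mapsto G(\epsilon u,1)$ to vanish. Hence $F_D(z^*\pm\epsilon d(u))=o(\epsilon^\ell)$ for $d(u)$ in a finite spanning set of $T(D)$. Convexity extends the estimate to all of $T(D)$. In case (ii), it excludes growth of every rational order $p<\ell+\alpha$, and therefore of every such real order. We conclude by Fubini's theorem, as in the proof of Theorem 3.3. ∎

For $q=\ell+\alpha\ge2$, the function $f_q$ satisfies the assumption of (ii). It has growth of order $q$ by Hoffman's bound, or by Lemma 4.1 below. So **no matrix-free convex merit family that is as smooth as $f_q$ has a better growth exponent**. Part (i) also shows that a $C^\infty$ family has no polynomial growth bound on almost every nondegenerate instance.

### 3.5 Consequences for Newton's method

**Corollary 3.7.** *Let $(F_D)$ be a convex merit family of cost at most $m-2$. Suppose that $F=F_D$ is $C^2$ near $z^*$ for almost every nondegenerate $D$. Then the following hold for almost every nondegenerate $D$.*

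*(a) There is no $\kappa>0$ such that the local error bound $\|\nabla F(z)\|\ge\kappa\|z-z^*\|$ holds near $z^*$.*

*(b) There are no $\alpha,M>0$ such that the Newton iterate $z^+=z-\nabla^2F(z)^{-1}\nabla F(z)$ is defined and satisfies $\|z^+-z^*\|\le M\|z-z^*\|^{1+\alpha}$ for all $z\ne z^*$ near $z^*$.*

*Proof.* For nonzero $d\in T(D)$, Theorem 3.3 gives $\nabla F(z^*+td)=o(t)$. This proves (a).

For (b), translate so that $z^*=0$. Suppose that the estimate holds for $0<\|z\|\le R$, and shrink $R$ so that $MR^\alpha\le1/2$. Starting from any $z^0$ in this punctured ball, take a solution of the reversed Newton flow

$$\dot z=\nabla^2F(z)^{-1}\nabla F(z).$$

A solution exists because the right-hand side is continuous. Along it, $\nabla F(z(t))=e^t\nabla F(z^0)$. Since $\dot z=z-z^+$, we also have

$$\frac{d}{dt}\|z\|\ge\|z\|\big(1-M\|z\|^\alpha\big).$$

The solution therefore reaches the sphere of radius $R$ at a time at most

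$$\int_{\|z^0\|}^R\frac{1+2M\tau^\alpha}{\tau}\,d\tau\le\log\frac R{\|z^0\|}+\frac1\alpha .$$

It follows that

$$\|\nabla F(z^0)\|\ge e^{-1/\alpha}\,\frac{\|z^0\|}{R}\,\min_{\|z\|=R}\|\nabla F(z)\|.$$

The minimum is positive, because $F$ is convex with a unique minimizer. This contradicts (a). ∎

Part (b) concerns the unit Newton step. It does not exclude faster convergence by extrapolation or by identifying the optimal basis.

## 4 Merit functions that read the whole matrix

### 4.1 Nondegenerate linear programs

We now show that the obstruction disappears at cost $m$, and that an evaluation need not solve the program. The construction places a basis test, of the kind used to terminate interior point methods [13], inside a convex function.

Let $R(z)=(\gamma,\rho,\sigma,(-x)_+,(-s)_+)$. For a nondegenerate instance, let $J$ be the matrix of the linear map $z\mapsto(Ax,\ A^T\lambda+s,\ x_N,\ s_B)$. It is invertible because $A_B$ is. Put

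$$\delta=\min_j(x_j^*+s_j^*),\qquad \kappa_0=\frac{1+2\|z^*\|_1}{\delta},\qquad \kappa=\kappa_0\sum_{i,j}|(J^{-1})_{ij}|.$$

The following is an explicit instance of Hoffman's bound.

**Lemma 4.1.** *For every $z$, we have $\|z-z^*\|\le\kappa\|R(z)\|_\infty$.*

*Proof.* Let $r=\|R(z)\|_\infty$. The optimality conditions for $z^*$ give

$$(s^*)^Tx+(x^*)^Ts=\gamma+(\lambda^*)^T\rho-(x^*)^T\sigma.$$

Therefore

$$\sum_{j\in N}s_j^*(x_j+r)+\sum_{j\in B}x_j^*(s_j+r)\le(1+2\|z^*\|_1)\,r.$$

All terms on the left are nonnegative. Hence each entry of $x_N$ and $s_B$ lies in $[-r,\kappa_0r]$. Since $\kappa_0\ge1$ and $J(z-z^*)=(-\rho,-\sigma,x_N,s_B)$, we get $\|J(z-z^*)\|_\infty\le\kappa_0r$. The claim follows on applying $J^{-1}$. ∎

**Theorem 4.2.** *There is a convex merit family of cost $m$ with the following properties. Every $F_D$ is $C^2$ and is evaluated in $O(m^2n)$ arithmetic operations and comparisons. For every nondegenerate $D$, the function $F_D$ equals a positive multiple of $\|z-z^*\|^2$ near $z^*$.*

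*Proof.* Let $P(z)=\|R(z)\|_3^3$. This function is convex and $C^2$, and its zero set is $Z^*(D)$. If $D$ is not nondegenerate, set $F_D=P$. Otherwise set

$$Q(z)=\frac{\delta}{4\kappa^3}\|z-z^*\|^2,\qquad F_D(z)=\int_1^2\max\{P(z),\,tQ(z)\}\,w(t)\,dt,$$

where $w(t)=6(t-1)(2-t)$ is a probability density on $[1,2]$.

The function $F_D$ is an average of convex functions, and it vanishes only at $z^*$. For $z\ne z^*$ we have $F_D=Q\,\chi(P/Q)$, where

$$\chi(\tau)=\int_1^2\max\{\tau,t\}\,w(t)\,dt.$$

The function $\chi$ is a $C^2$ piecewise polynomial, since $\chi''$ is $w$ extended by zero. So $F_D$ is $C^2$ away from $z^*$. Near $z^*$ we have $P=O(\|z-z^*\|^3)$. Hence $P\le Q$ and $F_D=\frac32Q$ there.

It remains to evaluate $F_D$. If $\|z-z^*\|\ge\delta/2$, Lemma 4.1 gives

$$P(z)\ge\kappa^{-3}\|z-z^*\|^3\ge2Q(z),$$

so $F_D(z)=P(z)$. If $\|z-z^*\|<\delta/2$, then $\{j:x_j>s_j\}=B$.

The following procedure is therefore correct for every instance. Read $A$ in $m$ rounds, and test whether $\{j:x_j>s_j\}$ is a nondegenerate optimal basis. If it is not, return $P(z)$. If it is, compute $z^*$, $\delta$ and $\kappa$, and use the formula for $F_D$. Up to sign and transposition, the nonzero blocks of $J^{-1}$ are identities, $A_B^{-1}$ and $A_B^{-1}A_N$. The total work is thus $O(m^2n)$. ∎

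Near a nondegenerate solution, one Newton step on this function returns the solution exactly.

### 4.2 Degenerate linear programs

Theorem 4.2 gives no quadratic growth on degenerate instances. Asking for it on all instances would make a single Hessian evaluation as hard as linear feasibility.

**Proposition 4.3.** *Let $D=(A,0,0)$, and let $F\ge0$ be a convex $C^2$ function with zero set $Z^*=Z^*(D)$. Suppose that $F(z)\ge\kappa\operatorname{dist}(z,Z^*)^2$ near at least one point $z^*\in Z^*$, where $\kappa>0$. Then $\ker\nabla^2F(0)=\operatorname{span}Z^*$.*

*In particular, if $A=(A'\ \ {-b'})$, then $A'x'=b'$, $x'\ge0$ is feasible if and only if this kernel contains a vector with $x_n\ne0$.*

*Proof.* The set $Z^*$ is a cone on which $F$ vanishes, so it lies in the kernel. Conversely, $F$ vanishes on the ray through $z^*$. By (1.1), for every $d$ and all small $\epsilon>0$,

$$F(\epsilon d)\ge F(z^*+\epsilon d)\ge\kappa\epsilon^2\operatorname{dist}(d,\operatorname{span}Z^*)^2.$$

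Hence no vector outside the span lies in the kernel. Finally, the $x$-parts of the points of $Z^*$ are exactly the vectors $x\ge0$ with $Ax=0$. One of them has $x_n>0$ if and only if the stated system is feasible. ∎

## 5 Summary

We have determined, to within one round of matrix-vector products, the cost of a convex merit function for linear programming with a nonsingular Hessian at the solution. With at most $m-2$ rounds, a Hessian that almost always exists is almost always singular. With $m$ rounds and one basis factorization, it can be made positive definite on every nondegenerate instance. The first weakness listed in [11] is therefore shared by all smooth matrix-free convex merit functions, and among them $f_q$ has the best growth exponent for its smoothness.

## 6 Future work

- **The remaining cost.** Does Theorem 3.3 hold at cost $m-1$?
- **The exact nullity.** At cost $k$, the construction of Remark 3.4 has nullity $n-k$ on an open set. Is the nullity at least $n-O(k)$ on almost every nondegenerate instance?
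- **Stronger models.** Our proof does not cover auxiliary variables that are multiplied by $A$, or evaluations that may project onto $\ker A$. It would be interesting to know whether either one removes the singularity.
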